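# On the Complexity of Uncoordinated SPEs in Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification based on subgame-perfect equilibria (SPEs) presupposes that the players know which equilibrium is being played. We ask what happens when they do not. We work in turn-based parity games on finite graphs, with pure strategies and a number of players that is part of the input. Starting from the description of SPE outcomes by the negotiation function, we characterize the plays that are compatible with the strategies of a given set of players in some SPE. Three results follow.

First, when each player follows her part of an SPE of her own choice, deciding whether the payoff can lie between two thresholds is **PSpace**-complete. The problem is known to be **NP**-complete for a common SPE, and we show that it is also **NP**-complete for uncoordinated Nash equilibria. Second, the infimum and the supremum in the negotiation function do not commute: a player may win in every SPE, and yet have no strategy that wins against every SPE. Deciding whether she has one is **coNP**-complete. Third, that problem is **ExpTime**-complete when her opponents are themselves uncoordinated. The **PSpace** and **ExpTime** lower bounds already hold when every objective is to reach a set of sinks.

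## 1 Introduction

A *subgame-perfect equilibrium* (SPE) is a strategy profile from which no player can profitably deviate, after any history. SPEs are used to verify systems whose components pursue their own objectives: one checks that a specification holds in the outcome of every SPE. But a game usually has many SPEs, and this check assumes that the components have agreed on one. Components that were designed separately may each follow their part of a different SPE. The resulting play need not be an SPE outcome.

We study this situation in parity games. Brice, Raskin and van den Bogaard [6] proved that in those games, deciding whether some SPE has a payoff between two thresholds is **NP**-complete. Their tool is the least fixed point $\lambda^*$ of the *negotiation function*. The equality $\lambda^*(v)=1$ is usually read as saying that the player who controls $v$ can ensure a win against rational opponents. Formally, however, negotiation takes an infimum over the opponents' strategies of a supremum over her own. She is told what they will do before she chooses.

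Can she win without being told? And what can happen if the opponents have not told each other either?

**Main contributions.** We extend the characterization of SPE outcomes to the behavior of an SPE along an arbitrary play, which may contain infinitely many deviations (Theorem 2). From it, we obtain the three new entries of the following table.

| | One common SPE | One SPE per player |
|---|---|---|
| Can the payoff lie between two thresholds? | **NP**-complete [6] | **PSpace**-complete (Theorem 5) |
| Has player $i$ one strategy that wins against all such behaviors of the others? | **coNP**-complete (Theorem 4) | **ExpTime**-complete (Theorem 5) |

The lower left problem amounts to evaluating the negotiation function at $\lambda^*$ with its two quantifiers exchanged (Corollary 1).

The jump in the right column has the following cause. A player who follows an SPE expects, at each moment, a certain play. When someone departs from it, she adopts a new expectation, which must not reward the deviator. This constraint can be passed on through an unbounded chain of deviations, so that each player stores one bit. We show how to write and test those bits. In the resulting games, every SPE reaches a sink within four moves, while uncoordinated players can simulate a polynomial-space machine. Subgame perfection is essential here: with Nash equilibria (NEs), the upper right problem is only **NP**-complete (Theorem 3).

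**Related works.** Nash [14] already singled out the games whose equilibrium strategies are interchangeable. Rationalizability [1, 15] deals with the lack of coordination by abandoning equilibria. Assume-admissible synthesis [2] uses a solution concept whose strategies can be combined freely. Here we keep SPEs, and compute what their combinations produce.

Ummels [18] proved that parity games have SPEs, and Grädel and Ummels [11] recognized SPEs with tree automata. The decidability of our problems can be derived from such automata; our contribution is the characterization and the exact complexities. Flesch and Predtetchinski [9] characterized SPE outcomes using an auxiliary zero-sum game. The negotiation function was introduced in [5], and its applications up to 2026 are surveyed in [3, 4]. Those characterizations describe the outcome of one equilibrium. Our **coNP** algorithm adapts the reduced strategies and deviation graphs of [6] to a new auxiliary game.

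The closest synthesis problem is non-cooperative rational synthesis [13], for which a doubly exponential algorithm is given in [7] in the case of SPEs. There, the system announces its strategy, and the other players answer with a common equilibrium of the game that remains. In our problems nothing is announced, and the equilibria are those of the original game.

**Structure of the paper.** Section 2 gives the definitions and the problems. Section 3 contains the characterization. Section 4 derives the algorithms, and Section 5 proves the lower bounds.

## 2 Background

**Definition 1 (Parity game).** A *parity game* $G$ consists of:

- a finite set $\Pi$ of players;
- a finite graph $(V,E)$ in which every state has a successor;
- a partition $(V_i)_{i\in\Pi}$ of $V$ into possibly empty sets, where player $i$ *controls* $V_i$;
- a color function $\kappa_i:V\to\mathbb N$ for each player $i$.

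*Plays* are infinite paths, and *histories* are nonempty finite paths. Player $i$ wins the play $\rho$, written $\mu_i(\rho)=1$, if the least $\kappa_i$-color seen infinitely often is even. Otherwise $\mu_i(\rho)=0$.

We write $n=|V|$, and $\mathsf{Win}(\rho)$ for the set of players who win $\rho$. That set does not depend on finite prefixes of $\rho$. We write $\rho_{\le t}=\rho_0\dots\rho_t$, and use $\rho_{<t}$ and $\rho_{\ge t}$ similarly. A *sink* is a state whose only successor is itself. Games come with an initial state $v_0$.

A *strategy* $\sigma_i$ maps each history from $v_0$ that ends in $V_i$ to a successor of its last state. A profile of strategies for $T\subseteq\Pi$ is written $\bar\sigma_T$, and $-i$ stands for $\Pi\setminus\{i\}$. A complete profile $\bar\sigma$ has an *outcome* $\langle\bar\sigma\rangle$. After a history $h$, it generates a play $\langle\bar\sigma_{\upharpoonright h}\rangle$ from the last state of $h$.

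**Definition 2 (SPE).** The profile $\bar\sigma$ is an *SPE* if, after every history $h$, no player $j$ can obtain more than $\mu_j(\langle\bar\sigma_{\upharpoonright h}\rangle)$ against $\bar\sigma_{-j}$. It is an *NE* if this holds for $h=v_0$.

**Definition 3 (Negotiation [5, 6]).** A *requirement* is a map $\lambda:V\to\{0,1,+\infty\}$. A play $\rho$ is *$\lambda$-consistent* if $\mu_j(\rho)\ge\lambda(\rho_t)$ whenever $\rho_t\in V_j$.

A profile $\bar\tau_{-i}$ from $v$ is *$\lambda$-rational* if it can be completed into a profile $\bar\tau$ such that $\langle\bar\tau_{\upharpoonright h}\rangle$ is $\lambda$-consistent for all $h$ compatible with $\bar\tau_{-i}$. The set of such profiles is $\lambda\mathsf{Rat}(v)$. For $v\in V_i$, let
$$\mathsf{nego}(\lambda)(v)=\inf_{\bar\tau_{-i}\in\lambda\mathsf{Rat}(v)}\ \sup_{\sigma_i}\ \mu_i(\langle\bar\tau_{-i},\sigma_i\rangle).$$
The least fixed point of $\mathsf{nego}$ is written $\lambda^*$.

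We say *consistent* for $\lambda^*$-consistent, and call a state $v$ *demanding* if $\lambda^*(v)=1$.

**Theorem 1 ([18]; [6, Theorems 1, 2, 6 and proof of Lemma 9]).** *In parity games, the following hold.*

1. *There is an SPE from every state, and $\lambda^*$ takes its values in $\{0,1\}$.*
2. *The SPE outcomes are the consistent plays. The NE outcomes are the $\mathsf{nego}(\lambda_0)$-consistent plays, where $\lambda_0$ is constantly $0$.*
3. *Deciding whether some SPE has a payoff between two given thresholds is **NP**-complete. It is **NP**-hard even if the only constraint is that one given player wins, and even in games whose NE and SPE outcomes coincide.*

*Remark 1.* A state is non-demanding if and only if its controller loses some SPE outcome from it. Indeed, if $\mathsf{nego}(\lambda^*)(v)=0$, a profile realizing the infimum has a completion whose outcome is such a play. The converse follows from consistency. By Theorem 1, the statements "$v$ is not demanding" and "some consistent play from $v$ has set of winners $X$" therefore have polynomial certificates.

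We now drop the assumption of a common equilibrium.

**Definition 4 (Supported play).** Let $T\subseteq\Pi$. A play or history from $v_0$ is *$T$-supported* if it is compatible with $\bar\sigma_T$ for some SPE $\bar\sigma$. We write *$j$-supported* when $T=\{j\}$. An *uncoordinated outcome* is a play that is $j$-supported for every player $j$.

Thus the uncoordinated outcomes are the plays obtained when each player picks an SPE and follows her part of it.

**Problem 1 (Uncoordinated constrained existence).** Given a parity game and $\bar x,\bar y\in\{0,1\}^\Pi$, is there an uncoordinated outcome $\rho$ with $\bar x\le\mu(\rho)\le\bar y$?

**Problem 2 (SPE-enforcement).** Given a parity game and a player $i$, has she a strategy $\sigma_i$ such that she wins $\langle\bar\tau_{-i},\sigma_i\rangle$ for every SPE $\bar\tau$?

**Problem 3 (Uncoordinated enforcement).** Given a parity game and a player $i$, has she a strategy $\sigma_i$ such that she wins every play that is compatible with $\sigma_i$ and $j$-supported for all $j\ne i$?

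*Example 1.* Consider the following game. The sink $\top$ is won by everyone, and the sink $\bot$ only by $\Diamond$.

| State | $a$ (initial) | $b$ | $c$ | $d_1$ and $d_2$ |
|---|---|---|---|---|
| Controller | $\bigcirc$ | $\Box$ | $\bigcirc$ | $\Diamond$ |
| Successors | $b$ | $\top,c$ | $d_1,d_2$ | $\top,\bot$ |

Since $\Box$ can move to $\top$, every SPE outcome from $a$ ends there, and $\lambda^*(a)=1$. For each $k\in\{1,2\}$, there is an SPE with outcome $abcd_k\top^\omega$ in which $\Diamond$ moves from $d_{3-k}$ to $\bot$. No strategy of $\bigcirc$ wins against both, so Problem 2 has a negative answer for her.

Now delete $d_2$. The only strategy of $\bigcirc$ then wins against every SPE. But $\Box$ moves to $c$ in one SPE, and $\Diamond$ moves to $\bot$ in another, where $\Box$ moves to $\top$. Hence $abcd_1\bot^\omega$ is an uncoordinated outcome, and Problem 3 still has a negative answer.

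## 3 SPE strategies in parity games

### 3.1 Explanations, and link with SPEs

We describe what the follower of an SPE expects while she watches an arbitrary play.

**Definition 5 (Plans, surprises).** Let $\rho$ be a play or history from $v_0$. A *plan sequence* for $\rho$ assigns to each position $t$ a consistent play $\eta^t$ from $\rho_t$, called a *plan*. At each position $t$ other than the last, one of two things must hold:

- $\eta^t=\rho_t\eta^{t+1}$; or
- the second state of $\eta^t$ differs from $\rho_{t+1}$.

In the latter case, $t$ is a *surprise*, *caused* by the controller of $\rho_t$.

**Definition 6 (Explanation).** A plan sequence is an *explanation* if, for all $t$ and $j$:

- **(E1)** if $t$ is a surprise caused by $j$, then $\mu_j(\eta^{t+1})\le\mu_j(\eta^t)$;
- **(E2)** if $\rho$ is a play and no player other than $j$ causes a surprise at a position $\ge t$, then $\mu_j(\rho)\le\mu_j(\eta^t)$.

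**Theorem 2 (App. A).** *Let $\rho$ be a play or history from $v_0$ in a parity game. A sequence $(\eta^t)_t$ is an explanation of $\rho$ if and only if some SPE $\bar\sigma$ satisfies $\eta^t=\langle\bar\sigma_{\upharpoonright\rho_{\le t}}\rangle$ for all $t$. In particular, $\rho$ is $T$-supported if and only if it has an explanation in which no member of $T$ causes a surprise.*

### 3.2 Exchanging the quantifiers of negotiation

When a single player causes all the surprises, conditions (E1) and (E2) are not needed to defeat her.

**Lemma 1.** *Let $\rho$ be a play or history compatible with $\sigma_i$, with a plan sequence whose surprises are all caused by $i$. Assume that $i$ loses one of the plans, or that $\rho$ is a play lost by $i$. Then $\sigma_i$ loses against some SPE.*

*Proof.* Suppose that $\eta^s$ is the first plan lost by $i$. Then $\eta^0,\dots,\eta^s$ is an explanation of $\rho_{\le s}$. Let $\bar\tau$ be an SPE given by Theorem 2. The play $\langle\bar\tau_{-i},\sigma_i\rangle$ starts with $\rho_{\le s}$, and after that history $i$ cannot win against $\bar\tau_{-i}$.

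Otherwise $i$ wins every plan. Then (E1) and (E2) hold for $j=i$. For $j\ne i$, the hypothesis of (E2) implies $\eta^t=\rho_{\ge t}$. Hence $\rho$ is $(-i)$-supported, and it is lost by $i$. ∎

**Corollary 1.** *If $v_0\in V_i$, then SPE-enforcement has a positive answer for $i$ if and only if*
$$\sup_{\sigma_i}\ \inf_{\bar\tau_{-i}\in\lambda^*\mathsf{Rat}(v_0)}\ \mu_i(\langle\bar\tau_{-i},\sigma_i\rangle)=1.$$

*Proof.* If $\bar\tau$ is an SPE, then $\bar\tau_{-i}$ is $\lambda^*$-rational. Conversely, suppose that $\sigma_i$ loses a play $\rho$ against a $\lambda^*$-rational profile with completion $\bar\tau$. Then Lemma 1 applies to the plans $\langle\bar\tau_{\upharpoonright\rho_{\le t}}\rangle$. ∎

## 4 Algorithms

### 4.1 A small automaton for supported plays

To guess an explanation, an automaton must know the demanding states visited since the last surprise. Storing them takes exponentially many states, and determinization would add a second exponential. We avoid this with the latest appearance record [12], from which that set can be recovered using a single number.

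Let $\ell_t$ list the states of $\rho_{\le t}$ without repetition, the most recently visited first. The *annotation* of a play $\rho$ is the word $(\ell_0,\rho_1)(\ell_1,\rho_2)\dots$

**Lemma 2.** *For each $T\subseteq\Pi$, there is a nondeterministic Büchi automaton $\mathcal A_T$ with $O(n^2|\Pi|)$ states that accepts the annotation of a play from $v_0$ if and only if that play is $T$-supported. Its transition relation is decidable in polynomial space.*

*Proof.* We first use states $(k,Z)$, where $1\le k\le n$ and $Z$ is a set of at most one player. The integer $k$ counts the distinct states visited since the last surprise. The player in $Z$, if any, must lose the current plan. The initial state is $(1,\emptyset)$.

On the letter $(\ell,w)$, let $u\in V_j$ be the first entry of $\ell$. Let $P$ be the set of players who control a demanding state among the first $k$ entries. There are two kinds of transitions.

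- The *quiet* transition leads to $(k,Z)$ if $w$ is among the first $k$ entries, and to $(k+1,Z)$ otherwise.
- A *surprise* transition requires $j\notin T$, and a consistent play $\xi$ from a successor of $u$ other than $w$, with $P\subseteq\mathsf{Win}(\xi)$ and $Z\cap\mathsf{Win}(\xi)=\emptyset$. It leads to $(1,\{j\}\setminus\mathsf{Win}(\xi))$.

Call a run on the annotation of $\rho$ *good* if it satisfies both of the following.

- (i) If it has finitely many surprise transitions, then the final value of $P$ is included in $\mathsf{Win}(\rho)$.
- (ii) If $Z$ is eventually constant, then its final value is disjoint from $\mathsf{Win}(\rho)$.

*From explanations to good runs.* Consider an explanation with no surprise caused by $T$. At each surprise $t$, take the surprise transition with $\xi=\eta^t_{\ge1}$. This is allowed: the players of $P$ win the current plan by consistency, and the player of $Z$ loses it by (E1). If there are finitely many surprises, the plans are eventually suffixes of $\rho$, which gives (i). If $Z=\{j\}$ from time $t$ on, then $j$ loses $\eta^t$ and causes all surprises from then on, so (E2) gives (ii).

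*From good runs to explanations.* The surprise transitions cut $\rho$ into segments. On a segment that ends at position $t$ with the witness $\xi$, put $\eta^r=\rho_r\dots\rho_t\xi$. On a final infinite segment, put $\eta^r=\rho_{\ge r}$.

These plays are consistent, by the condition on $P$ and by (i). They are lost by the player of $Z$, by the condition on $Z$ and by (ii). This gives (E1). For (E2), suppose that $j$ loses $\eta^t$ and causes all surprises from $t$ on. If there are none, then $\eta^t=\rho_{\ge t}$. Otherwise $j$ loses all later plans by (E1), so $Z$ is eventually $\{j\}$, and $j$ loses $\rho$ by (ii).

By Theorem 2, it remains to express goodness as a Büchi condition. The automaton guesses an integer $m\le n$, and a time from which $w$ is always among the first $m$ entries of $\ell$. It checks that $w$ is the $m$-th entry infinitely often. Such a guess always exists. After it, the first $m$ entries are exactly the states visited infinitely often, so $\mathsf{Win}(\rho)$ can be read from each letter. The automaton also guesses, and checks, that one of the following holds from then on:

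- $Z$ changes infinitely often;
- $Z$ is constant and disjoint from $\mathsf{Win}(\rho)$, and there are infinitely many surprises;
- there is no surprise, $Z\cap\mathsf{Win}(\rho)=\emptyset$, and $P\subseteq\mathsf{Win}(\rho)$.

Each case involves safety conditions and at most two Büchi conditions, so the number of states is multiplied by $O(n)$. By Remark 1, the transitions can be decided in polynomial space. ∎

Since the lists $\ell_t$ are computed by a finite automaton, the $T$-supported plays form an $\omega$-regular set.

### 4.2 The fork game

For SPE-enforcement we can do better. Fix the player $i$. If two of her moves are both compatible with a consistent play, then whichever she chooses, the opponents may have been expecting the other.

Call a history *viable* if it is a prefix of a consistent play. Call a state *punishable* if $i$ loses some consistent play from it.

**Definition 7 (Fork).** A *fork* is a history $h$ ending in $V_i$ such that $hw$ is viable for at least two states $w$. An *exit* of $h$ is a history $gw$ that is not a prefix of $h$, where $g$ is a prefix of $h$ ending in $V_i$, possibly $h$ itself. Its *target* is $w$, and its *color* is the least $\kappa_i$-color in $g$.

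For every exit $gw$ of a fork, some consistent play starts with $g$ but not with $gw$.

**Definition 8 (Fork game).** Prover and Challenger play in rounds, starting from $v_0$. If the current state $v$ is punishable, Prover wins. Otherwise she proposes a fork from $v$, and loses if there is none. Challenger chooses an exit $gw$, and the next round starts from $w$.

If infinitely many exits $g^0w_0,g^1w_1,\dots$ are chosen, Prover wins if and only if $i$ loses the play $g^0g^1\dots$

**Lemma 3.** *SPE-enforcement has a negative answer if and only if Prover wins the fork game.*

*Proof.* Suppose that Prover has a winning strategy, and let $\sigma_i$ be any strategy. Let Challenger follow each proposed fork until $\sigma_i$, applied to the whole history built so far, takes an exit. This happens at the end of the fork at the latest. The result is compatible with $\sigma_i$. It is either a play lost by $i$, or a history ending in a punishable state.

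Along each piece $g^k$, use as plans the suffixes of a consistent play that starts with $g^k$ but not with $g^kw_k$. At a final punishable state, use a plan lost by $i$. By Lemma 1, $\sigma_i$ loses against some SPE.

Conversely, suppose that the answer is negative. By the determinacy of $\omega$-regular games [10], there is a profile $\bar\beta_{-i}$ all of whose compatible plays are $(-i)$-supported and lost by $i$. We show that Prover can keep the constructed history $fv$ compatible with $\bar\beta_{-i}$, which makes her win.

Assume that $v$ is not punishable. Build a play $\xi$ from $v$ as follows. The players $-i$ follow $\bar\beta_{-i}$ after $fv$. Player $i$ keeps the current prefix of $\xi$ viable whenever it is viable, and otherwise moves arbitrarily. Then $f\xi$ is lost by $i$, and compatible with $\bar\tau_{-i}$ for some SPE $\bar\tau$.

The play $\eta=\langle\bar\tau_{\upharpoonright fv}\rangle$ is consistent, hence won by $i$, hence different from $\xi$. The longest common prefix $h$ of $\eta$ and $\xi$ ends in $V_i$, since both follow $\bar\tau_{-i}$. The one-step extension of $h$ along $\eta$ is viable. So is its extension along $\xi$, by construction. Thus $h$ is a fork, and all its exits preserve compatibility with $\bar\beta_{-i}$. Prover proposes it. ∎

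### 4.3 Upper bounds

**Lemma 4.** *SPE-enforcement is in **coNP**.*

*Proof.* Suppose that two prefixes of a fork end in the same state and have the same least $\kappa_i$-color. Delete the cycle between them. The result is a fork, because deleting a cycle from a consistent play preserves consistency. Each of its exits has the color and target of an exit of the original fork.

Prover therefore only needs forks with at most $n^2$ states. With that restriction, the fork game is a finite parity game. If she wins it, she has a memoryless winning strategy [10].

A certificate for a negative instance is then a set $U\ni v_0$ of states together with, for each $v\in U$, one of the following:

- a certificate that $v$ is punishable;
- a fork from $v$ with at most $n^2$ states, all of whose exits have their target in $U$.

Draw an edge from $v$ to the target of each exit of its fork, with the color of that exit. We check in polynomial time that no cycle of this graph has an even least color.

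To certify that a history $hw$ is viable, we give a set $X\subseteq\Pi$. We certify that $X$ is the set of winners of a consistent play from $w$, and that the states of $h$ controlled by players outside $X$ are not demanding. By Remark 1, all these certificates have polynomial size. ∎

**Lemma 5.** *Uncoordinated constrained existence is in **PSpace**, even if the thresholds are replaced by an LTL formula over $V$.*

*Proof.* Thresholds can be expressed by an LTL formula of polynomial size. Take the product of the game graph, the list $\ell_t$, the automata $\mathcal A_{\{j\}}$ for $j\in\Pi$, and the Büchi automaton of the formula [19]. Its states have polynomial size, and its transitions are decidable in polynomial space. An accepting lasso can therefore be guessed step by step in polynomial space. ∎

**Lemma 6.** *Uncoordinated enforcement is in **ExpTime**.*

*Proof.* A Büchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ colors [16]. Determinize $\mathcal A_{\{j\}}$ for each $j\ne i$, and take the product with the game graph and the list $\ell_t$. By Lemma 2, this takes exponential time.

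In the product, player $i$ must ensure that her own parity condition holds or that one of the automata rejects. This is a Rabin condition with polynomially many pairs. A Rabin game with $N$ states and $r$ pairs can be solved in time $N^{O(r)}r!$ [17], which is exponential here. ∎

### 4.4 Comparison with Nash equilibria

An NE is unconstrained once two different players have deviated. Long chains of surprises therefore play no role.

**Theorem 3 (App. B).** *In parity games, the variant of Problem 1 in which each player picks an NE instead of an SPE is **NP**-complete.*

## 5 Matching lower bounds

**Theorem 4.** *SPE-enforcement in parity games is **coNP**-complete.*

*Proof.* Membership is Lemma 4. By Theorem 1, it is **NP**-hard to decide whether a given player $j$ wins some SPE outcome. Add a player $i$ who controls no state, with $\kappa_i=\kappa_j+1$. The SPEs are unchanged, and $i$ wins against all of them if and only if $j$ wins none. ∎

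For the other two problems, we simulate programs with Boolean memory.

**Definition 9 (Flag program).** A *flag program* has a finite set of *flags*, initially all on, and a finite graph of *locations*, one of which is initial. Each location is one of the following:

- an instruction $\mathsf{set}(k)$, $\mathsf{clear}(k)$, $\mathsf{test}(k)$ or $\mathsf{bad}$, with one successor, where $k$ is a flag;
- a *branching*, with two successors, that belongs either to *Agent* or to the environment.

The instructions $\mathsf{set}(k)$ and $\mathsf{clear}(k)$ turn $k$ on and off. A path from the initial location is *valid* if every $\mathsf{test}(k)$ that it executes finds $k$ on. We only consider programs that have no infinite valid path and do not start with $\mathsf{bad}$.

The program is *safe* if Agent has a strategy for her branchings such that no compatible valid path reaches $\mathsf{bad}$.

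**Lemma 7 (App. C).** *Deciding whether a flag program is safe is **ExpTime**-hard. It is **PSpace**-hard for programs in which Agent has no branching.*

### 5.1 The game $G_{\mathcal P}$

The game associated with a program $\mathcal P$ is made of *cells*. A cell $C$ has five ordinary states and four sinks:
$$\begin{array}{ccccccccc}
C_0&\to&C_1&\to&C_2&\to&C_3&\to&C_4\\
\downarrow&&\downarrow&&\downarrow&&\downarrow\\
\hat C_0&&\hat C_1&&\hat C_2&&\hat C_3
\end{array}$$
The state $C_0$ is the *gate* of $C$. The state $C_4$ has an edge to the gate of each *successor* cell.

Let $\Theta=\{0,1,2,3\}$. For each $x\in\{1,2,3\}$, the cell comes with a nonempty set $N_C(x)$ of sinks of its successors. There are two kinds of cells.

- The *plain* cell $[A_1,A_2,A_3]$, where each $A_x\subseteq\Theta$, has one successor $C'$, and $N_C(x)=\{\hat C'_y\mid y\in A_x\}$. The cell $[\{1\},\{2\},\{3\}]$ is called *neutral*.
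- A *branching* cell has a left successor $C'$ and a right successor $C''$, with
$$N_C(1)=\{\hat C'_1,\hat C''_1\},\qquad N_C(2)=\{\hat C'_2\},\qquad N_C(3)=\{\hat C''_3\}.$$

The *main players* are the flags and two *guards*, $L$ and $R$. For a main player $k$ and $x\in\Theta$, the block $\mathsf{ban}(k,x)$ consists of two consecutive neutral cells, where $k$ controls the state $C_x$ of the first.

**Definition 10 ($G_{\mathcal P}$).** Replace each location by the following sequence of cells, and connect the sequences as in $\mathcal P$.

| Location | Cells |
|---|---|
| $\mathsf{clear}(k)$ | $\mathsf{ban}(k,0)$, $\mathsf{ban}(k,2)$, $\mathsf{ban}(k,3)$ |
| $\mathsf{test}(k)$ | $\mathsf{ban}(k,1)$ |
| $\mathsf{set}(k)$ | $[\{1,2\},\{2\},\{3\}]$; then $\mathsf{ban}(k',2)$ for each main player $k'\ne k$; then $[\{1\},\Theta,\{3\}]$ |
| $\mathsf{bad}$ | two neutral cells; the sink $\hat C_1$ of the first is a *bad sink* |

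A branching is replaced by:

1. the sequences $\mathsf{set}(L)$ and $\mathsf{set}(R)$, defined as for flags;
2. $\mathsf{ban}(L,0)$, $\mathsf{ban}(L,1)$, $\mathsf{ban}(L,3)$, then $\mathsf{ban}(R,0)$, $\mathsf{ban}(R,1)$, $\mathsf{ban}(R,2)$;
3. a branching cell, whose state $C_4$ is controlled by Agent if the branching belongs to her;
4. $\mathsf{ban}(L,1)$ on the left and $\mathsf{ban}(R,1)$ on the right, each followed by its own cell $[\{1\},\{1\},\{1\}]$.

Every state not yet assigned goes to a new *auxiliary* player, who controls no other state. The initial state is the first gate of the initial location.

A play that reaches no sink is lost by everyone. A play that reaches a sink is won by everyone, with the following exceptions.

- The controller of $C_0$ loses all the sinks of the successors of $C$.
- For $x\in\{1,2,3\}$, the controller of $C_x$ loses $\hat C_x$ and the sinks in $N_C(x)$.
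- The controller of $C_4$ loses $\hat C'_1$ for each successor $C'$ of $C$.
- Agent loses the bad sinks.

These rules do not interfere: among the sinks of $C$ and of its successors, the controller of $C_x$ loses only those listed for $C_x$. For main players, this is because distinct blocks $\mathsf{ban}$ are disjoint. For Agent, it is because the sequences of distinct locations are disjoint.

The game can be built in polynomial time. Each objective is to reach a set of sinks, so it is both a Büchi and a coBüchi objective.

**Lemma 8 (App. D).** *From any state of $G_{\mathcal P}$, the consistent plays are those that reach a sink and contain at most one occurrence of a gate.*

### 5.2 One bit per player

By Lemma 8, there are exactly four plans from a gate $C_0$, one for each sink of $C$. Let $g$ be a history from $v_0$ that ends in $C_0$, and let $k$ be a player. Define $S_k(g)$ as the set of $x\in\Theta$ such that $g$ has an explanation in which $k$ causes no surprise and the last plan ends in $\hat C_x$.

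By Theorem 2, $g$ is $k$-supported if and only if $S_k(g)\ne\emptyset$. Initially, $S_k(v_0)=\Theta$.

**Lemma 9.** *Let $g'$ extend $g$ through $C$ to the gate of a successor of $C$.*

1. *If $0\in S_k(g)$ and $k$ does not control $C_0$, then $S_k(g')=\Theta$.*
2. *Otherwise, assume that $k$ does not control $C_4$. Then $S_k(g')$ is the union of the sets $M(x)$ below, over the $x\in S_k(g)$ such that $k$ does not control $C_x$.*

| Cell $C$ | $M(1)$ | $M(2)$ | $M(3)$ |
|---|---|---|---|
| $[A_1,A_2,A_3]$ | $A_1$ | $A_2$ | $A_3$ |
| branching, $g'$ goes left | $\{1\}$ | $\{2\}$ | $\Theta$ |
| branching, $g'$ goes right | $\{1\}$ | $\Theta$ | $\{3\}$ |

*Proof.* If the plan ends in $\hat C_x$, the next surprise occurs at $C_x$, so $k$ must not control that state.

If $x=0$, the controller of $C_0$ wins the old plan, so (E1) allows any new plan. In particular, the new plan may follow $g'$ and end in any sink of the next cell. This proves the first item.

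If $x\ge1$, the controller of $C_x$ loses the old plan. By (E1) and Lemma 8, the possible new plans are exactly those that end in $N_C(x)$. If the new plan follows $g'$, there is no further surprise. Otherwise $C$ is a branching cell, and a second surprise occurs at $C_4$. In the successor cells, the controller of $C_4$ loses exactly the sinks of index $1$. So a plan of index $1$ must be replaced by a plan of index $1$, while a plan of index $2$ or $3$ may be replaced by any plan. ∎

Say that a main player $k$ is *on* after $g$ if $S_k(g)=\Theta$, and *off* if $S_k(g)=\{1\}$.

**Lemma 10.** *Let $g$ end at the first gate of a location, and consider the corresponding path of $\mathcal P$.*

1. *Every auxiliary player $k$ has $1\in S_k(g)$, and each guard is on or off.*
2. *If the path is valid, each flag is on or off as in $\mathcal P$. Otherwise $S_k(g)=\emptyset$ for some flag $k$.*

*Moreover, no play that is both $L$-supported and $R$-supported ends in the sink of index $1$ of a successor of a branching cell.*

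*Proof.* We apply Lemma 9 repeatedly. An auxiliary player who controls no gate keeps the set $\Theta$ forever. One who controls a gate controls nothing else, and keeps the element $1$, since $1\in M(1)$ in every cell.

The set of a main player is always $\Theta$ or a subset of $\{1,2,3\}$. The block $\mathsf{ban}(k,x)$ leaves the sets of the other main players unchanged. It removes $x$ from $S_k$, except that it leaves $\Theta$ unchanged when $x\ne0$. The instructions therefore act as follows.

- The sequence $\mathsf{clear}(k)$ maps both $\Theta$ and $\{1\}$ to $\{1\}$ for $k$.
- The sequence $\mathsf{test}(k)$ maps $\Theta$ to $\Theta$, and $\{1\}$ to $\emptyset$, for $k$. An empty set remains empty.
- In $\mathsf{set}(k)$, players who are on remain on. The set of a player who is off first becomes $\{1,2\}$. If she is not $k$, she then loses the element $2$ and ends off. If she is $k$, she keeps it, and the last cell turns her on.
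- The sequence $\mathsf{bad}$ changes nothing.

A branching leaves the flags unchanged. Its first step turns both guards on, and its second step yields $S_L=\{2\}$ and $S_R=\{3\}$. If the play enters the left successor $C'$, then $S_L=\{2\}$ and $S_R=\Theta$ at its gate. After the fourth step, $L$ is off and $R$ is on.

Since $S_L=\{2\}$ at that gate, the plan of $L$ ends in $\hat C'_2$. Moving from her state $C'_1$ to $\hat C'_1$ would be a surprise caused by $L$, so no $L$-supported play does so. The right side is symmetric. ∎

### 5.3 Hardness

**Theorem 5.** *In parity games with the number of players part of the input, uncoordinated constrained existence is **PSpace**-complete, and uncoordinated enforcement is **ExpTime**-complete. Both lower bounds hold for games in which every objective is to reach a set of sinks, and every SPE outcome from $v_0$ reaches a sink within four moves.*

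*Proof.* Membership is given by Lemmas 5 and 6. The games $G_{\mathcal P}$ have the stated form by Lemma 8.

Let $\rho$ be a play of $G_{\mathcal P}$ that is lost by Agent and $k$-supported for every other player $k$. Every infinite path of $\mathcal P$ has an invalid prefix, so $\rho$ reaches a sink by Lemma 10. By the last statement of that lemma, it is a bad sink. Hence $\rho$ follows a valid path to a location $\mathsf{bad}$.

Conversely, let $g$ follow a valid path to the first gate $C_0$ of a location $\mathsf{bad}$. Then $1\in S_k(g)$ for every $k$ other than Agent. The play $gC_1\hat C_1^\omega$ is therefore $k$-supported for all those players, and Agent loses it.

Agent's choices in $G_{\mathcal P}$ are exactly her choices in $\mathcal P$. So Problem 3 has a positive answer for her if and only if $\mathcal P$ is safe. If she has no branching, then she controls no state, and she loses some uncoordinated outcome if and only if $\mathcal P$ is unsafe. Both lower bounds now follow from Lemma 7. ∎

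*Remark 2.* Agent wins every SPE outcome from the initial state of $G_{\mathcal P}$, so her losses are entirely due to miscoordination. If $\mathcal P$ counts to $2^m$ before reaching $\mathsf{bad}$, the game has size polynomial in $m$, and each uncoordinated outcome that she loses takes at least $2^m$ moves to reach a sink. The polynomial lassos of [6] thus have no counterpart here. Our reduction uses an unbounded number of different SPEs. We leave open the complexity when the players are split into a fixed number of groups, each following one SPE.

## A Proof of Theorem 2

**Theorem 2.** *The explanations of $\rho$ are exactly the sequences $(\langle\bar\sigma_{\upharpoonright\rho_{\le t}}\rangle)_t$, where $\bar\sigma$ is an SPE. In particular, $\rho$ is $T$-supported if and only if it has an explanation with no surprise caused by $T$.*

*Proof.* The second statement follows from the first, because the surprises are the positions at which $\rho$ departs from $\bar\sigma$.

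If $\bar\sigma$ is an SPE, the plays $\langle\bar\sigma_{\upharpoonright\rho_{\le t}}\rangle$ are consistent by Theorem 1, and form a plan sequence. A violation of (E1) or (E2) would give $j$ a profitable deviation after $\rho_{\le t}$.

Conversely, let $(\eta^t)_t$ be an explanation. If $\rho$ is a history, extend it by following its last plan. Then (E2) follows from finitely many applications of (E1). We may thus assume that $\rho$ is a play.

*Construction.* Let $K$ be the set of histories that are prefixes of some play $\rho_{<s}\eta^s$. For $h\in K$, let $t$ be maximal such that $\rho_{\le t}$ is a prefix of $h$, and put $\pi^h=\rho_{<t}\eta^t$.

Then $h$ is a prefix of $\pi^h$. This is clear if $h=\rho_{\le t}$. Otherwise, $h$ is a prefix of $\rho_{<s}\eta^s$ for some $s\le t$. None of $s,\dots,t-1$ is then a surprise, so that play equals $\pi^h$.

Let $\bar\sigma(h)$ be the state that follows $h$ in $\pi^h$. For a successor $w$ of the last state of $h$, there are three cases.

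1. If $w=\bar\sigma(h)$, then $hw\in K$ and $\pi^{hw}=\pi^h$. Hence $\bar\sigma$ follows $\pi^h$ forever after $h$.
2. If $w\ne\bar\sigma(h)$ and $hw\in K$, then $h=\rho_{\le t}$ and $w=\rho_{t+1}$ for a surprise $t$.
3. If $hw\notin K$, let $j$ control the last state $u$ of $h$. The remaining part of $\pi^h$ is a consistent play from $u$, so it is the outcome of an SPE from $u$. The continuation of that SPE after $uw$ is an SPE from $w$ that gives $j$ at most $\mu_j(\pi^h)$. We let $\bar\sigma$ follow it after $hw$.

*Verification.* After a history outside $K$, no deviation is profitable, by case 3. Let $h\in K$, let $j$ lose $\pi^h$, and let $\xi$ be a play that extends $h$ and then follows $\bar\sigma_{-j}$. We show that $j$ loses $\xi$.

By induction, $j$ loses $\pi^g$ for every prefix $g\in K$ of $\xi$ that extends $h$. Indeed, a step of type 1 preserves that play. A step of type 2 is a deviation, so it is made by $j$, and (E1) applies.

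If $\xi$ leaves $K$, it does so by a move of $j$, and enters an SPE whose outcome she loses. She then loses $\xi$. If $\xi$ stays in $K$ and differs from $\rho$, it eventually takes only steps of type 1, so it is one of the plays $\pi^g$. Finally, if $\xi=\rho$, then $j$ causes all the surprises after $h$, and she loses $\xi$ by (E2). ∎

## B Proof of Theorem 3

**Theorem 3.** *The variant of Problem 1 for NEs is **NP**-complete.*

*Proof.* Let $R_j$ be the set of states from which the players $-j$ can force $j$ to lose. It is closed under the moves of $j$, and membership is certified by a memoryless strategy. By Theorem 1, a play is an NE outcome if and only if each of its states that is controlled by a loser $j$ lies in $R_j$.

We claim that $\rho$ is compatible with the strategy of $k$ in some NE if and only if either $\rho$ is an NE outcome, or the following holds. There is an NE outcome $\eta$ whose longest common prefix with $\rho$ is $\rho_{\le s}$, with $\rho_s\in V_j$ and $j\ne k$, such that:

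- (a) $j$ wins $\eta$; or
- (b) $j$ loses $\rho$, and $\rho_t\in R_j$ for all $t>s$; or
- (c) for some $t>s$, the states $\rho_{s+1},\dots,\rho_t$ lie in $R_j$, the state $\rho_t$ is controlled by neither $j$ nor $k$, and it has a successor $w\in R_j$ other than $\rho_{t+1}$.

For necessity, let $\bar\sigma$ be the NE and $\eta\ne\rho$ its outcome. If $j$ loses $\eta$, then every play compatible with $\bar\sigma_{-j}$ stays in $R_j$ and is lost by $j$. If $\rho$ is such a play, we get (b). Otherwise, its first departure from $\bar\sigma_{-j}$ gives (c).

For sufficiency, take an NE with outcome $\eta$, and modify it after $\rho_{\le s+1}$. Only $j$ can reach that subgame by deviating alone. In it, let everyone follow $\rho$, except that in case (c) the move prescribed after $\rho_{\le t}$ is $w$. If the play leaves $\rho$ for a state of $R_j$, let the players $-j$ make $j$ lose. In case (a), player $j$ has nothing to gain, and in the other cases she cannot win in that subgame. This proves the claim.

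Now let $\rho$ satisfy this condition for every $k$. Mark the edges $\rho_s\rho_{s+1}$ and $\rho_t\rho_{t+1}$ involved, of which there are at most $2|\Pi|$. Delete the cycles before the first marked edge and between consecutive ones. Replace the remaining suffix of $\rho$, and the suffix $\eta_{\ge s+1}$ of each $\eta$, by a lasso of polynomial size with the same first state, visited states and infinitely visited states [6, Lemma 3]. All conditions and payoffs are preserved, so we obtain a polynomial certificate.

For hardness, Theorem 1 shows that it is **NP**-hard to decide whether a player $j$ wins some NE outcome. Add a new initial state, with edges to $v_0$ and to a new sink. Give it to a new player, who wins in that sink and otherwise has the objective of $j$. She moves to $v_0$ in some NE if and only if $j$ wins some NE outcome of the original game. Finally, add a player who wins exactly when the new sink is avoided, and require that she wins. ∎

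## C Proof of Lemma 7

**Lemma 7.** *Safety of flag programs is **ExpTime**-hard, and **PSpace**-hard when Agent has no branching.*

*Proof.* Alternating polynomial space equals **ExpTime** [8]. Take an alternating polynomial-space machine with a binary tape and binary choices, all of whose computations halt. Use one flag for each pair of a tape position and a symbol. Store the control state and the head position in the location.

The program first clears the flags that disagree with the initial tape. To simulate a step, the environment guesses the scanned symbol, and the corresponding flag is tested. A wrong guess makes the path invalid. The transition is then chosen by Agent in an existential state, and by the environment in a universal one. The old flag is cleared and the new one is set.

Acceptance leads to a loop on $\mathsf{clear}(k);\mathsf{test}(k)$, for some flag $k$. Rejection leads to $\mathsf{bad}$ and then to that loop. There is no infinite valid path, and the program is safe if and only if the machine accepts. For a deterministic machine, Agent needs no branching. ∎

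## D Proof of Lemma 8

**Lemma 8.** *In $G_{\mathcal P}$, the consistent plays are those that reach a sink and contain at most one occurrence of a gate.*

*Proof.* Call such plays *short*. By Theorem 1, it suffices to show that they are the SPE outcomes.

The controller of a gate $C_0$ wins by moving to $\hat C_0$, so she wins every SPE outcome that visits $C_0$. A play that reaches no sink visits a gate and is lost by everyone. A play that reaches a sink after at least two gates is lost by the controller of the last gate but one. Hence every SPE outcome is short.

Conversely, for each edge $uw$ where $u$ is not a sink, choose a short play $\pi_{uw}$ from $w$. If $u$ is not a gate, choose it so that the controller of $u$ loses it. This is possible in each case:

- for $u=C_x$ with $1\le x\le3$, the play stays in $w$ if $w=\hat C_x$, and otherwise goes to a sink of $N_C(x)$;
- for $u=C_4$ and $w=C'_0$, it goes to $\hat C'_1$.

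Given a short play, consider the profile that follows it and switches to $\pi_{uw}$ after each deviation along an edge $uw$. Suppose that, after some history, player $j$ loses the prescribed continuation. That continuation contains no gate of hers, since the controller of a gate wins all the sinks of its cell. So after her next deviation, she again loses the prescribed continuation.

Thus she loses if she deviates finitely often. If she deviates infinitely often, no sink is reached, and she loses as well. The profile is therefore an SPE. ∎
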